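\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{H\"older Exponents of Singular Semidefinite Programs\\ under Perturbations of the Coefficient Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
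We study the rate at which the optimal value of a singular semidefinite program of order $n$ changes when its coefficient matrices are perturbed along a line. For perturbations of the right-hand side, Sturm's error bound gives the H\"older exponent $2^{-d}$, where $d\le n$ is the degree of singularity. We show that this law fails for the coefficient matrices: the worst exponent is $2^{-n^{2-o(1)}}$, and exponents of this size occur already for $d=1$. More precisely, we determine the least order needed for a rational exponent in $(0,1)$ with denominator $q$. It is $\Theta(\log P^+(q))+(\log q)^{1/2+o(1)}$, where $P^+(q)$ is the largest prime factor of $q$. In addition, we show that the exponent $2^{-d}$ remains valid under the continuity conditions of Sekiguchi and Waki.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a \textit{semidefinite program} (SDP), one optimizes a linear function over the positive semidefinite matrices of order $n$ that lie in a given affine space. If the program and its dual are strictly feasible and the constraints are linearly independent, then the optimal value is a locally Lipschitz function of the data. Programs that arise in combinatorial optimization, polynomial optimization and control often lack strict feasibility on one side \cite{DW,SW}. Such programs are called \textit{singular}.

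The standard tool for a singular program is \textit{facial reduction} \cite{BW}. The least number of steps that it needs is the \textit{degree of singularity} $d$, and $d\le n$. Sturm \cite{Sturm} proved an error bound with exponent $2^{-d}$, and Cheung and Wolkowicz \cite{CW} used the degree of singularity to estimate the change of the optimal value under perturbations of the right-hand side. Sekiguchi and Waki \cite{SW} perturbed the coefficient matrices as well. They exhibited jumps of the optimal value and gave sufficient conditions for continuity in terms of minimal faces. They also observed continuity in control problems that violate these conditions. This leaves the quantitative question: when the optimal value $v(t)$ is continuous in a perturbation parameter $t$, how slowly can it converge to $v(0)$?

The first contribution of this paper shows that the degree of singularity does not answer this question, and neither does any exponent of the form $C^{-n}$. We construct programs with $d=1$, and perturbations $A_k+tE_k$ with matrix entries in $\{0,\pm1,\pm2\}$, for which
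\[
 v(t)=t^{\alpha},\qquad \alpha=2^{-n^{2-o(1)}}
\]
for all small $t\ge0$ (Theorem \ref{thm:suff}). No exponent is smaller than $2^{-n(n+1)/2}$, so the power $2$ of $n$ is optimal.

The second contribution is an arithmetic obstruction. Every prime factor of the denominator of an exponent is at most $4^n$ (Theorem \ref{thm:nec}). The construction is flexible enough to match this restriction. Thus we obtain the least order needed for each rational exponent in $(0,1)$, up to a factor that grows more slowly than any power of that order (Corollary \ref{cor:order}). For instance, the exponent $1/2^k$ needs order only $k^{1/2+o(1)}$, whereas $1/(2^k-1)$ needs order at least $(k-1)/2$ whenever $2^k-1$ is prime.

Finally, we locate the source of the slow convergence. A decrease of the optimal value always obeys Sturm's exponent, and under the conditions of \cite{SW} so does an increase (Proposition \ref{prop:SW}).

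Bounds of the form $2^{\mathrm{poly}(n)}$ on such denominators are to be expected from the algebraic degree of SDP \cite{NRS}. Basu and Mohammad-Nezhad proved bounds of this kind for the central path and for \L ojasiewicz exponents \cite{BM1,BM2,BM3}; see also \cite{MST}. Our bound $2^{n(n+1)/2}$ is a short argument of the same type. In the other direction, the classical representations of $t^{a/q}$ use $2\times2$ blocks indexed by mediated sets \cite{BTN,Reznick}, and Wang \cite{Wang} proved that exactly $\lceil\log_2q\rceil$ blocks are needed in that format. These representations and Sturm's examples reach only denominators $2^{O(n)}$. To our knowledge, neither larger denominators nor a restriction on their prime factors has appeared before.

The proofs borrow several ideas. SDPs over Puiseux series were studied in \cite{AGS}. The obstruction uses orthogonal bases of nonarchimedean norms \cite{GI} and the rectification of small sets of residues \cite{BLR}. The construction uses moment matrices \cite{Lasserre}. It places many independent products in one matrix product by means of progression-free sets, a device due to Ruzsa and Szemer\'edi \cite{RS} and Strassen \cite{Strassen}. The additional difficulty here is that a single certificate has to supply different irrational coefficients to products that share the same columns.

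Section \ref{sec:prelim} collects preliminaries. Section \ref{sec:main} states the main results and proves the obstruction. The construction occupies Section \ref{sec:constr}. Section \ref{sec:app} treats the conditions of \cite{SW}, and Section \ref{sec:concl} concludes.

\section{Preliminaries on Semidefinite Programs and Puiseux Series}\label{sec:prelim}

\subsection{Semidefinite Program}

We write $\S^n$ and $\S^n_+$ for the real symmetric and the positive semidefinite matrices of order $n$. We put $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$ and $[m]=\{1,\dots,m\}$. As in \cite{SW}, an SDP of \textit{order} $n$ is a pair
\begin{align}
 &\sup_{y,Z}\Big\{b^Ty : A_0-\sum_{k\in[m]}y_kA_k=Z,\ Z\in\S^n_+\Big\},\tag{$P$}\label{P}\\
 &\inf_X\big\{A_0\bullet X : A_k\bullet X=b_k\ (k\in[m]),\ X\in\S^n_+\big\}.\tag{$D$}\label{D}
\end{align}
Each problem is \textit{strictly feasible} if it has a feasible point whose matrix is positive definite.

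\begin{theorem}[see \cite{deKlerk,Todd}]\label{thm:duality}
If \eqref{P} is strictly feasible and \eqref{D} is feasible, then their optimal values are equal and that of \eqref{D} is attained. If moreover \eqref{D} is strictly feasible and $A_1,\dots,A_m$ are linearly independent, then for every $\mu>0$ there are strictly feasible points $X$ and $(y,Z)$ with $XZ=\mu I$.
\end{theorem}

\subsection{Facial Reduction and the Error Bound}

Let \eqref{D} be feasible. Its \textit{minimal face} is the smallest face of $\S^n_+$ that contains its feasible set. It has the form $\{WYW^T:Y\in\S^\rho_+\}$ with $W\in\R^{n\times\rho}$ of rank $\rho$, and some feasible point has $Y$ positive definite. A step of facial reduction replaces a face $F$ by $\{X\in F:U\bullet X=0\}$. Here $U=-\sum_ky_kA_k$ with $b^Ty=0$, and $U\bullet X$ is nonnegative but not identically zero on $F$. The \textit{degree of singularity} is the least number of steps that lead from $\S^n_+$ to the minimal face.

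\begin{theorem}[\cite{Sturm}; see also {\cite[Theorem 4.5.1]{DW}}]\label{thm:sturm}
Let \eqref{D} be feasible with degree of singularity $d$. For each bounded set $B\subset\S^n_+$ there is $C>0$ such that every $X\in B$ lies within distance $C\max_k|A_k\bullet X-b_k|^{2^{-d}}$ of the feasible set of \eqref{D}.
\end{theorem}

\subsection{Puiseux Series}

Let $\K$ be the field of real series $\sum_{j\ge j_0}c_jt^{j/e}$, with $e\in\mathbb N$ arbitrary, that converge for small $t>0$. The \textit{ramification index} of a series, or of a matrix of series, is the least common denominator of the exponents that occur in it. The least exponent is denoted by $\ord$.

We order $\K$ by the sign for small $t>0$. By the Newton--Puiseux theorem, $\K$ is real closed and $\K[\sqrt{-1}]$ is algebraically closed. Quantifier elimination \cite{BCR} gives the following \textit{transfer principle}: a first-order statement about finitely many elements of $\K$ holds in $\K$ if and only if it holds in $\R$ for all small $t>0$. We write $\R((s))$ for the field of formal Laurent series in $s$.

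\section{Main Result}\label{sec:main}

\subsection{Exponents of Singular Semidefinite Programs}

Let $A_0(t),\dots,A_m(t)$ and $b(t)$ be continuous at $t=0$, with $A_k(0)=A_k$ and $b(0)=b$. We denote by $(P_t)$ and $(D_t)$ the problems with these data, and by $v(t)$ the optimal value of $(D_t)$. We work under the standing assumptions of \cite{SW}.

\begin{condition}\label{cond}\hspace{1ex}
\begin{enumerate}[label=(C\arabic*)]
\item \eqref{P} is strictly feasible and \eqref{D} is feasible;
\item $A_1,\dots,A_m$ are linearly independent;
\item $(D_t)$ is feasible for all small $t>0$.
\end{enumerate}
\end{condition}

For small $t$, the problem $(P_t)$ is then strictly feasible and $A_1(t),\dots,A_m(t)$ are linearly independent. Hence $v(t)$ is finite and attained. If the data are real analytic at $0$, we call the family an \textit{analytic perturbation}. In this case the transfer principle shows that $v(t)$ is given by an element of $\K$ for small $t>0$. We say that the perturbation has \textit{exponent} $\alpha>0$ if
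\[
 v(t)-v(0)=\gamma t^\alpha+o(t^\alpha)\quad(t\downarrow0)\qquad\text{for some }\gamma\ne0 .
\]
Every analytic perturbation for which $v$ is continuous at $0$, and not constant near $0$, has an exponent. This exponent is rational.

Let $P^+(q)$ be the largest prime factor of $q$, with $P^+(1)=1$. The next two theorems are our main results.

\begin{theorem}\label{thm:nec}
Consider an analytic perturbation of order $n$ that satisfies Condition \ref{cond}. Let $q$ be the ramification index of $v$. Then
\[
 \log_2q\le \frac{n(n+1)}2\qquad\text{and}\qquad \log_2P^+(q)\le 2n .
\]
In particular, these bounds hold for the denominator of the exponent.
\end{theorem}

\begin{theorem}\label{thm:suff}
There are absolute constants $c$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\alpha\in(0,1)$ be a rational number whose denominator $q$ satisfies
\[
 \log_2q\le n^2\exp(-c\sqrt{\log n})\qquad\text{and}\qquad \log_2P^+(q)\le n/c .
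\]
Then there are an SDP of order $n$ and $E_1,\dots,E_m\in\S^n$ such that, for the perturbation
\[
 A_0(t)=A_0,\qquad A_k(t)=A_k+tE_k\quad(k\in[m]),\qquad b(t)=b,
\]
the following hold:
\begin{enumerate}
\item all entries of the $A_k$, the $E_k$ and $b$ belong to $\{0,\pm1,\pm2\}$;
\item Condition \ref{cond} is satisfied, and \eqref{D} has degree of singularity one;
\item $v(t)=t^\alpha$ for all sufficiently small $t\ge0$.
\end{enumerate}
\end{theorem}

Taking for $1/\alpha$ a power of two, we obtain the worst case.

\begin{corollary}\label{cor:worst}
Let $\alpha_n$ be the smallest exponent of an analytic perturbation of order $n$ that satisfies Condition \ref{cond}. For all large $n$,
\[
 \lfloor n^2\exp(-c\sqrt{\log n})\rfloor\le\log_2(1/\alpha_n)\le n(n+1)/2 .
\]
The same bounds hold within the class of affine perturbations of programs with degree of singularity one.
\end{corollary}

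Solving the inequalities of the two theorems for $n$ gives the next statement.

\begin{corollary}\label{cor:order}
Let $\alpha\in(0,1)$ have denominator $q$. Let $\nu(\alpha)$ be the least order of an analytic perturbation that satisfies Condition \ref{cond} and has exponent $\alpha$. As $q\to\infty$,
\[
 \max\Big\{\tfrac12\log_2P^+(q),\ \sqrt{2\log_2q}-1\Big\}\le\nu(\alpha)\le O(\log P^+(q))+(\log q)^{1/2+o(1)} .
\]
\end{corollary}

We illustrate these statements before turning to the proofs.

\begin{example}
For $\inf\{-2X_{12}:X_{11}=t,\ X_{22}=1,\ X\in\S^2_+\}$ we have $d=1$ and $v(t)=-2\sqrt t$. Only the right-hand side is perturbed here, and $1/2$ is the smallest exponent that an affine perturbation of this kind can have when $d=1$; see Proposition \ref{prop:SW}. In Theorem \ref{thm:suff} we also have $d=1$, but the optimal value increases.
\end{example}

\begin{example}
Let $p=2^k-1$ be prime. Corollary \ref{cor:order} gives $\nu(1/p)=\Theta(k)$, while $\nu(1/(p+1))=k^{1/2+o(1)}$. So the least order is not determined, even approximately, by the size of the exponent or of its denominator.
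\end{example}

\subsection{Proof of Theorem \ref{thm:nec}}

We first replace the optimal value by the objective value at a point of a central path. In this subsection $A_k$ and $b_k$ stand for the series $A_k(t)$ and $b_k(t)$.

\begin{lemma}\label{lem:central}
For each $j\in\mathbb N$ there are $M\in\mathbb N$, a vector $y$ and positive definite matrices $X,Z$ over $\K$ such that, with $\mu=t^M$,
\begin{equation}\label{eq:central}
 A_k\bullet X=b_k+\mu\tr A_k\ \ (k\in[m]),\qquad Z=A_0-\sum_{k\in[m]}y_kA_k,\qquad XZ=\mu I,
\end{equation}
and $|A_0\bullet X-v|<t^j$.
\end{lemma}

\begin{proof}
Fix a small real $t>0$. For real $\mu>0$, let $v_\mu$ be the optimal value of $(D_t)$ with $b_k$ replaced by $b_k+\mu\tr A_k$. Adding $\mu I$ to an optimal solution of $(D_t)$ shows that this problem is strictly feasible and that $v_\mu\le v+\mu\tr A_0$. Weak duality gives $\liminf_{\mu\downarrow0}v_\mu\ge b^Ty$ for every feasible $y$ of $(P_t)$. Hence $v_\mu\to v$.

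By Theorem \ref{thm:duality}, the system \eqref{eq:central} has a positive definite solution, and $0\le A_0\bullet X-v_\mu\le n\mu$. Thus for each $\varepsilon>0$ there is $\mu_0>0$ such that, for every $\mu\in(0,\mu_0)$, some such solution satisfies $|A_0\bullet X-v|<\varepsilon$. This statement transfers to $\K$. Take $\varepsilon=t^j$, and then $M$ with $t^M<\mu_0$.
\end{proof}

\begin{remark}
By the same argument, replacing $b_k(t)$ by $b_k(t)+t^M\tr A_k(t)$ with $M$ large preserves the exponent. Hence the exponents of Theorem \ref{thm:suff} also occur for polynomial perturbations in which $(P_t)$ and $(D_t)$ are both strictly feasible for all small $t>0$.
\end{remark}

The next lemma is the source of the restriction on primes.

\begin{lemma}\label{lem:prime}
Let $p>4^n$ be prime. Let $X=G^TG$, where $G$ is an invertible $n\times n$ matrix over $\R((s))$. Suppose that
\begin{equation}\label{eq:orth}
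 \big(X(\zeta s)-X(s)\big)\bullet\big(X(\zeta s)^{-1}-X(s)^{-1}\big)=0
\end{equation}
for all $\zeta\in\mathbb C$ with $\zeta^p=1$. Then all entries of $X$ belong to $\R((s^p))$.
\end{lemma}

\begin{proof}
The hypothesis and the conclusion are unchanged if $G$ is multiplied on the right by an invertible matrix over $\R((s^p))$. Let $w_i$ be the order of the $i$th column of $G$, and let $\bar g_i\in\R^n$ be its leading coefficient. We use this freedom to minimize the nonnegative integer $\ord\det G-\sum_iw_i$.

Partition $[n]$ into \textit{classes} according to $w_i$ modulo $p$. The vectors $\bar g_i$ in one class are linearly independent. Indeed, suppose that $\bar g_i=\sum_{j\ne i}c_j\bar g_j$ within a class. Subtracting $c_js^{w_i-w_j}$ times column $j$ from column $i$, for all these $j$, increases $w_i$ and preserves $\det G$. This contradicts minimality.

Write $G=G_0\diag(s^{w_i})$ and $X_0=G_0^TG_0$. Then
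\[
 X_0=\bar X+O(s),\qquad X_0^{-1}=G_0^{-1}G_0^{-T}=s^{-\kappa}(\bar Z+O(s)),
\]
where $\bar X,\bar Z\in\S^n_+$, $\bar Z\ne0$ and $\kappa\ge0$. The principal submatrix of $\bar X$ on each class is positive definite. If $\kappa=0$, then $\bar Z=\bar X^{-1}$.

Equation \eqref{eq:orth} reads $X(\zeta s)\bullet X(s)^{-1}+X(s)\bullet X(\zeta s)^{-1}=2n$. Comparing the coefficients of $s^{-\kappa}$, we get
\[
 \sum_{i,j}\bar X_{ij}\bar Z_{ij}\big(\zeta^{w_i+w_j}+\zeta^{-w_i-w_j-\kappa}\big)=\omega,
\]
where $\omega=2n$ if $\kappa=0$, and $\omega=0$ otherwise. Choose an integer $h$ with $4h\equiv\kappa\pmod p$, taking $h=0$ if $\kappa=0$. Put $w_i'=w_i+h$. After multiplication by $\zeta^{2h}$, the two exponents become $\pm(w_i'+w_j')$ and the right-hand side is still $\omega$.

Divide $[0,1)^n$ into $4^n$ half-open cubes of side $1/4$. Two of the $p$ points $(aw'_i/p\bmod1)_{i\in[n]}$, $0\le a<p$, lie in the same cube. Hence there are $a\not\equiv0\pmod p$ and integers $u_i\equiv aw_i'\pmod p$ with $|u_i|<p/4$. Note that $u_i=u_j$ exactly when $i$ and $j$ are in the same class. Setting $\zeta=z^a$ gives
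\begin{equation}\label{eq:laurent}
 \sum_{i,j}\bar X_{ij}\bar Z_{ij}\big(z^{u_i+u_j}+z^{-u_i-u_j}\big)=\omega
\end{equation}
for all $z$ with $z^p=1$. The exponents lie between $-(p-1)/2$ and $(p-1)/2$, so \eqref{eq:laurent} is an identity of Laurent polynomials. We use it for real $z>0$. Put $U(z)=\diag(z^{u_i})$ and $Y(z)=U(z)\bar XU(z)\in\S^n_+$.

Suppose that $\kappa>0$. Then \eqref{eq:laurent} says that $Y(z)\bullet\bar Z+Y(1/z)\bullet\bar Z=0$. Thus $\bar ZY(z)=0$, and so $\bar ZU(z)\bar X=0$ for all $z>0$. Comparing powers of $z$, we get $\bar Z\Pi\bar X=0$ for the coordinate projection $\Pi$ onto any class. Since $\Pi\bar X\Pi$ is positive definite on the range of $\Pi$, it follows that $\bar Z\Pi=0$. Hence $\bar Z=0$, a contradiction.

Therefore $\kappa=0$, and \eqref{eq:laurent} says that $Y(z)\bullet\bar X^{-1}+Y(z)^{-1}\bullet\bar X=2n$. So the eigenvalues $\lambda_i>0$ of $\bar X^{-1/2}Y(z)\bar X^{-1/2}$ satisfy $\sum_i(\lambda_i+1/\lambda_i)=2n$. This forces $Y(z)=\bar X$, and the diagonal entries give $u_i=0$ for all $i$. Thus $p$ divides every $w_i$, and we may assume that $X=X_0$.

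Suppose that $X$ has a nonzero term $Bs^j$ with $p\nmid j$, and take $j$ minimal. For $\zeta\ne1$, the two factors in \eqref{eq:orth} have the leading terms $(\zeta^j-1)Bs^j$ and $-(\zeta^j-1)\bar ZB\bar Zs^j$. Hence $\tr(B\bar ZB\bar Z)=0$. This is impossible, because $\bar Z$ is positive definite and $B$ is real, symmetric and nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Choose $j$ so large that the exponents of $v$ below $j$ already have least common denominator $q$. Take $X,Z,\mu$ from Lemma \ref{lem:central}, and let $e$ be the ramification index of $X$. The series $v$ and $A_0\bullet X$ agree below $t^j$, so $q$ divides $e$. It suffices to prove both bounds for $e$.

Let $\cL$ be the span of $A_1,\dots,A_m$ over $\K[\sqrt{-1}]$. Let $\cL^\perp$ be its annihilator among the symmetric matrices with respect to the bilinear form $\bullet$. The pairs that satisfy the linear conditions in \eqref{eq:central} form an affine space with direction $\cL^\perp\times\cL$. Its dimension is $n(n+1)/2$. On this space, $XZ+ZX=2\mu I$ is a system of $n(n+1)/2$ quadratic equations.

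Our solution $(X,Z)$ of this system is nonsingular. To see this, let $(\dot X,\dot Z)$ be a vector over $\K$ in the kernel of the Jacobian. In an orthonormal eigenbasis of $X$, with eigenvalues $x_i$, we have
\[
 \mu(x_i^{-1}+x_j^{-1})\dot X_{ij}+(x_i+x_j)\dot Z_{ij}=0 .
\]
Together with $\dot X\bullet\dot Z=0$, this gives $\dot X=\dot Z=0$.

The substitutions $t^{1/e}\mapsto\zeta t^{1/e}$ with $\zeta^e=1$ fix the system. They carry $(X,Z)$ to $e$ distinct nonsingular solutions. B\'ezout's theorem now gives $e\le2^{n(n+1)/2}$.

Next let $p$ be a prime factor of $e$, and put $s=t^{1/(2e)}$. The entries of $X$ lie in $\R((s^2))$, and every positive element of this field is a square in $\R((s))$. So the Cholesky factorization gives $X=G^TG$ over $\R((s))$. If $\zeta^p=1$, then $s\mapsto\zeta s$ fixes $t$. Consequently $X(\zeta s)-X(s)\in\cL^\perp$ and $Z(\zeta s)-Z(s)\in\cL$. Since $Z=\mu X^{-1}$, this is \eqref{eq:orth}. If $p>4^n$, Lemma \ref{lem:prime} shows that the entries of $X$ lie in $\R((s^p))\cap\R((s^2))=\R((s^{2p}))$. This contradicts the minimality of $e$.
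\end{proof}

\section{Construction of a Perturbation with a Prescribed Exponent}\label{sec:constr}

We begin with the mechanism by which a linear matrix inequality determines a root of $t$.

\begin{example}
Let $t>0$ and $x=t^{1/3}$. Let $\ell$ be a linear functional on $\R[\xi]/(\xi^3-t)$ with $\ell(1)=1$, and put $y_k=\ell(\xi^k)$. The moment matrix of $(1,\xi,\xi^2)$ is
\[
 \begin{pmatrix}1&y_1&y_2\\y_1&y_2&t\\y_2&t&ty_1\end{pmatrix}.
\]
In this ring,
\[
 \big((\xi-x)(\xi+x/2)\big)^2+\tfrac34x^2(\xi-x)^2=(\xi^3-t)(\xi-x)=0 .
\]
If the matrix is positive semidefinite, it follows that $\ell((\xi-x)^2)=0$, and so $y_1=x$. The matrix is affine in $t$. The irrational number $x$ appears only in the certificate.
\end{example}

We shall extract $r$ roots in succession. Each has degree about $2^N$ and is certified by about $2N$ squares. All these squares will share one matrix of order $O(N)$, although $r$ can be as large as $N^{1-o(1)}$.

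\subsection{A System of Moment Inequalities}

Fix $N,r\ge1$ and the following data:
\begin{itemize}
\item distinct $d_1,\dots,d_r\in[N]$ such that $d_{s'}+d_{s''}=2d_s$ only if $s'=s''=s$;
\item integers $p_1,\dots,p_r$ with $2^N<p_s\le2^{N+1}$, and their product $Q$;
\item $\alpha\in(0,1)$ such that $Q\alpha$ is an integer.
\end{itemize}
For $t\in(0,1)$, we put $\theta=t^{30r+15}$.

\paragraph{The ring.}
Let $\cR$ be the real polynomial ring in $z$ and in variables $u_{si},w_{si}$ $(s\in[r],\ i\in[2N])$, modulo $z^Q-1$. Put $z_s=z^{p_{s+1}\cdots p_r}$. Then $z_0=1$, $z_r=z$ and $z_s^{p_s}=z_{s-1}$.

For a power $g=z^k$, define $\hat g=t^{\{k\alpha\}}g$, where $\{\cdot\}$ is the fractional part. This is well defined because $Q\alpha$ is an integer. A \textit{basic monomial} is the product of some $\hat g$ and a monomial in the $u_{si},w_{si}$. The basic monomials form a basis of $\cR$. The product of two of them is a basic monomial times $1$ or $t$. Also, $\hat g^{-1}$ is a basic monomial times $1$ or $t^{-1}$.

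For $0\le j\le N$ let $a_{sj}=\lceil p_s/2^j\rceil$, so that $a_{s0}=p_s$ and $a_{sN}=2$. For $j<N$ let $\epsilon_{sj}=2a_{s,j+1}-a_{sj}\in\{0,1\}$. We identify $i\in[2N]$ with a pair $(j,\sigma)$, where $0\le j<N$ and $\sigma=\pm1$, and write $j=j(i)$. Define
\[
 g_{si}=z_s^{\sigma a_{sj}},\qquad h_{si}=z_s^{\sigma\epsilon_{sj}} .
\]

\begin{lemma}\label{lem:identity}
For each $s\in[r]$ we have
\[
 (z_{s-1}-z_{s-1}^{-1})^2=\sum_{i\in[2N]}2^{j(i)}(g_{si}-h_{si})^2+\sum_{k=-4}^{2}\gamma_{sk}\,z_s^k(z_s-1)^2
\]
with positive integers $\gamma_{sk}$.
\end{lemma}

\begin{proof}
Write $\xi=z_s$, and drop the index $s$ from $p_s$, $a_{sj}$ and $\epsilon_{sj}$. We have
\[
 (\xi^{a_j}-\xi^{\epsilon_j})^2=(\xi^{2a_j}-1)-2(\xi^{2a_{j+1}}-1)+\epsilon_j(\xi^2-1).
\]
Multiply by $2^j$ and sum over $0\le j<N$. Since $\sum_j2^j\epsilon_j=2^{N+1}-p$, we get
\[
 \xi^{2p}-1=\sum_j2^j(\xi^{a_j}-\xi^{\epsilon_j})^2+2^N(\xi^2-1)^2+p(\xi^2-1).
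\]
Add the same identity with $\xi^{-1}$ in place of $\xi$. The left-hand side becomes $(\xi^p-\xi^{-p})^2$. The terms outside the sums add up to $(\xi-1)^2(\xi+1)^2(2^N+p\xi^{-2}+2^N\xi^{-4})$.
\end{proof}

\paragraph{The intended solution.}
Let $\varphi\mapsto\varphi^*$ be the homomorphism $\cR\to\R$ given by $z^*=1$ and
\begin{equation}\label{eq:star}
 u_{si}^*=\sum_{k=1}^{s-1}\frac{t^{15k}}{\hat g_{ki}^*},\qquad w_{si}^*=\sum_{k=1}^{s-1}\frac{t^{15k}}{\hat h_{ki}^*}.
\end{equation}
We use \eqref{eq:star} to define $u^*_{r+1,i}$ and $w^*_{r+1,i}$ as well. Since $t<\hat g^*\le1$ for every power $g$ of $z$, all these numbers are bounded as $t\to0$. We write $\Delta\varphi=\varphi-\varphi^*$.

The variables $u_{si}$ and $w_{si}$ have the following purpose. The single number $u^*_{r+1,i}$ encodes the coefficients needed for all $s$, because $u^*_{r+1,i}-u^*_{si}$ is approximately $t^{15s}/\hat g^*_{si}$.

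\paragraph{The matrix.}
Let $f_{si}\in\cR^{28}$ list, in a fixed order, the products of two (possibly equal) members of
\[
 1,\quad u_{si},\quad w_{si},\quad \hat g_{si},\quad \widehat{g_{si}^{-1}},\quad \hat z_s,\quad \widehat{z_s^{-1}} .
\]
Let $\tilde f_{si}\in\cR^{32}$ consist of $f_{si}$ followed by the four entries
\[
 t^{-15s}\hat g_{si},\qquad t^{-15s}u_{si}\hat g_{si},\qquad t^{-15s}\hat h_{si},\qquad t^{-15s}w_{si}\hat h_{si}.
\]
We form a matrix $F$ over $\cR$ with $3N$ rows. Its columns are divided into $2N$ \textit{left groups} of size $32$ and $4N$ \textit{right groups} of size $28$. For each $(s,i)$, row $i+d_s$ contains $\theta^s\tilde f_{si}^T$ in left group $i$, and $\theta^sf_{si}^T$ in right group $i+2d_s$. Different pairs $(s,i)$ use different positions. All other entries are zero.

The following blocks of $F^TF$ are called \textit{marked}:
\begin{itemize}
\item the diagonal block of left group $i$, which equals $\sum_s\theta^{2s}\tilde f_{si}\tilde f_{si}^T$;
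\item the diagonal block of right group $k$, which equals $\sum_{(s,i):\,i+2d_s=k}\theta^{2s}f_{si}f_{si}^T$;
\item for each $(s,i)$, the block of left group $i$ and right group $i+2d_s$, which equals $\theta^{2s}\tilde f_{si}f_{si}^T$.
\end{itemize}
For the last claim, note that a row contributing to this block has index $i+d_{s'}=i+2d_s-d_{s''}$ for some $s',s''$. This forces $s'=s''=s$. The same formulas hold for $(\Delta F)^T\Delta F$, with $\Delta f_{si}$ and $\Delta\tilde f_{si}$ in place of $f_{si}$ and $\tilde f_{si}$.

\paragraph{The system.}
The unknowns of the system $\Sigma_t$ are a linear functional $\ell:\cR\to\R$ with $\ell(1)=1$, and a symmetric matrix $Y$. The functional is applied to matrices entrywise. The constraints are as follows.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $Y$ agrees with $\ell(F^TF)$ on the marked blocks, and
\[
 \begin{pmatrix}\ell(1)I&\ell(F)\\ \ell(F)^T&Y\end{pmatrix}\succeq0 .
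\]
\item\label{S2} For $s\in[r]$ and $-4\le k\le2$,
\[
 \ell\left(\widehat{z_s^k}\begin{pmatrix}1&\hat z_s\\ \hat z_s&\hat z_s^2\end{pmatrix}\right)\succeq0 .
\]
\item\label{S3} Let $i\in[2N]$, and let $\pi$ be a monomial of degree $1$, $2$, $3$ or $4$ in two variables. Then $\ell(\pi(u_{1i},w_{1i}))=0$, and for $1\le s<r$,
\[
 \ell\big(\pi(u_{s+1,i},w_{s+1,i})\big)=\ell\big(\pi(u_{si}+t^{15s}\hat g_{si}^{-1},\ w_{si}+t^{15s}\hat h_{si}^{-1})\big).
\]
\end{enumerate}
One solution is $\ell(\varphi)=\varphi^*$, $Y=F^{*T}F^*$. We call it the \textit{intended solution}. Its matrices, and its values on any fixed basic monomial, are bounded as $t\to0$.

\begin{proposition}\label{prop:rigid}
For all sufficiently small $t>0$, every solution of $\Sigma_t$ satisfies
\[
 \ell\big(\widehat{z^{-1}}\big)=t^{1-\alpha}.
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:rigid}}

Fix a solution of $\Sigma_t$. In this subsection, the constants in $O(\cdot)$ may depend on $N$, $r$ and the $p_s$, but not on $t$ or on the solution. An estimate $O(\cdot)$ always bounds an absolute value.

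Put $\ell_s=\theta^{2s}\ell$. By \ref{S1}, we have $Y\succeq\ell(F)^T\ell(F)$. Hence
\begin{equation}\label{eq:S}
 S:=Y-\ell(F)^T\ell(F)+\ell(\Delta F)^T\ell(\Delta F)\ \succeq\ \ell(\Delta F)^T\ell(\Delta F)\ \succeq\ 0 .
\end{equation}
Expanding the products shows that $S$ agrees with $\ell((\Delta F)^T\Delta F)$ on the marked blocks. Define
\[
 T=\sum_{s,i}\ell_s\big(\Delta f_{si}^T\Delta f_{si}\big),\qquad
 C_i(x)=\sum_s\ell_s\big((x^T\Delta\tilde f_{si})^2\big)\quad(x\in\R^{32}).
\]
Then $T$ is the trace of $S$ over the right groups, and $C_i$ is the quadratic form of $S$ on left group $i$. In particular $T\ge0$ and $C_i(x)\ge0$. We will show that $T=O(tT)$.

We call $\psi\in\cR$ \textit{admissible for $(s,i)$} if $\psi^*=0$ and $\psi$ is a polynomial of degree at most two in $u_{si},w_{si},g_{si}^{\pm1},z_s^{\pm1}$ with coefficients $O(1)$.

\begin{lemma}\label{lem:CS}
Let $\varphi$ and $\psi$ be admissible for $(s,i)$, and let $x\in\R^{32}$. Then
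\begin{align}
 \ell_s\big((x^T\Delta\tilde f_{si})\,\psi\big)&=O\big(t^{-2}\sqrt{C_i(x)\,T}\big),\label{eq:R2}\\
 \ell_s(\varphi\psi)&=O(t^{-4}T).\label{eq:R1}
\end{align}
\end{lemma}

\begin{proof}
We can write $\psi=x'^T\Delta f_{si}$ with $\|x'\|=O(t^{-2})$. The left-hand side of \eqref{eq:R2} is the bilinear form of $S$, evaluated at $x$ in left group $i$ and $x'$ in right group $i+2d_s$. The quadratic form of $S$ at $x'$ is at most $T\|x'\|^2$. So \eqref{eq:R2} is the Cauchy--Schwarz inequality.

The principal submatrices of $S$ on the first $28$ coordinates of the left groups have total trace $T$. Hence $C_i(x)\le T\|x\|^2$ if $x$ is supported on these coordinates. Writing $\varphi=x^T\Delta\tilde f_{si}$ with such an $x$ and $\|x\|=O(t^{-2})$, we obtain \eqref{eq:R1}.
\end{proof}

The next lemma shows that $u_{si}$ and $w_{si}$ behave like constants with respect to $\ell_s$. Let $\Gamma_{si}=\{1,g_{si}^{\pm1},z_s^{\pm1}\}$, and note that $h_{si}\in\Gamma_{si}$.

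\begin{lemma}\label{lem:const}
Let $\pi$ be a monomial of degree $1$ or $2$ in $u_{si},w_{si}$. Then
\begin{equation}\label{eq:pi}
 \ell_s((\Delta\pi)^2)=O(\theta^2t^{-4}T).
\end{equation}
Moreover, for $a,a'\in\{u_{si},w_{si}\}$ and $g,g'\in\Gamma_{si}$,
\begin{equation}\label{eq:const}
 \ell_s(\Delta a\,\Delta a'\,gg')=O(\theta t^{-4}T),\qquad \ell_s\big(\Delta a\;g\,(g'-1)\big)=O(\theta t^{-4}T).
\end{equation}
\end{lemma}

\begin{proof}
For $s=1$, the left-hand side of \eqref{eq:pi} is zero by \ref{S3}. For $s>1$, \ref{S3} and linearity give $\ell((\Delta\pi)^2)=\ell(\varphi^2)$, where
\[
 \varphi=\pi\big(u_{s-1,i}+t^{15(s-1)}\hat g_{s-1,i}^{-1},\ w_{s-1,i}+t^{15(s-1)}\hat h_{s-1,i}^{-1}\big)-\pi(u_{si}^*,w_{si}^*).
\]
By \eqref{eq:star}, $\varphi$ is admissible for $(s-1,i)$. Since $\ell_s=\theta^2\ell_{s-1}$, \eqref{eq:pi} follows from \eqref{eq:R1}.

Let $x$ be the coordinate vector that selects $\pi$ from $\tilde f_{si}$. Summing \eqref{eq:pi} over $s$ gives $C_i(x)=O(\theta^2t^{-4}T)$. By \eqref{eq:R2}, we have $\ell_s(\Delta\pi\,\psi)=O(\theta t^{-4}T)$ for every admissible $\psi$. This contains the second estimate in \eqref{eq:const}. The first follows from the identity
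\[
 \Delta a\,\Delta a'\,gg'=\big(\Delta(aa')-a^*\Delta a'-a'^*\Delta a\big)(gg'-1)+\Delta a\,\Delta a'. \qedhere
\]
\end{proof}

We now apply Lemma \ref{lem:identity} for all $s$ at once.

\begin{lemma}\label{lem:cert}
Let $|k|\le2$, and let $\psi$ be admissible for $(s,i)$. Then
\[
 \ell_s\big((z_s^k-1)\psi\big)=O(tT)\qquad\text{and}\qquad \ell_s\big((g_{si}-1)^2\big)=O(tT).
\]
\end{lemma}

\begin{proof}
Let $x_i=(0,\dots,0,u^*_{r+1,i},-1,-w^*_{r+1,i},1)^T\in\R^{32}$. This vector does not depend on $s$. Put $\rho_{si}=x_i^T\Delta\tilde f_{si}$. With the indices of $g_{si},h_{si},u_{si},w_{si}$ omitted,
\[
 t^{15s}\rho_{si}=(u^*_{r+1,i}-u^*)\,\hat g^*(g-1)-\Delta u\,\hat g-(w^*_{r+1,i}-w^*)\,\hat h^*(h-1)+\Delta w\,\hat h .
\]
By \eqref{eq:star}, we have $(u^*_{r+1,i}-u^*)\hat g^*=t^{15s}(1+O(t^{14}))$, and similarly for $w$. Thus
\[
 \rho_{si}=(g-h)+O(t^{14})(g-1)+O(t^{14})(h-1)+O(t^{-15r})\,\Delta u\,g+O(t^{-15r})\,\Delta w\,h,
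\]
where each $O(\cdot)$ denotes a real coefficient. We expand products of such expressions. Error terms without $\Delta u$ or $\Delta w$ are $O(t^{10}T)$ by \eqref{eq:R1}. The other error terms are $O(t^{-30r}\theta t^{-4}T)=O(t^{11}T)$ by \eqref{eq:const}. Therefore
\begin{align}
 \ell_s(\rho_{si}^2)&=\ell_s\big((g-h)^2\big)+O(t^{10}T),\label{eq:rho1}\\
 \ell_s\big(\rho_{si}(g-1)\big)&=\ell_s\big((g-h)(g-1)\big)+O(t^{10}T).\label{eq:rho2}
\end{align}

Apply $\ell_s$ to the identity of Lemma \ref{lem:identity}. The left-hand side is $0$ if $s=1$. If $s>1$, it is $O(\theta^2t^{-4}T)$ by \eqref{eq:R1} with $s-1$ in place of $s$. Summing over $s$ and using \eqref{eq:rho1}, we obtain
\begin{equation}\label{eq:sum}
 \sum_i2^{j(i)}C_i(x_i)+\sum_s\sum_{k=-4}^2\gamma_{sk}\,\ell_s\big(z_s^k(z_s-1)^2\big)=O(t^{10}T).
\end{equation}
Evaluating the matrices in \ref{S2} at the vector $(\hat z_s^*,-1)$ shows that $\ell(z_s^k(z_s-1)^2)\ge0$ for $-4\le k\le2$. So every term in \eqref{eq:sum} is nonnegative, and hence every term is $O(t^{10}T)$.

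Let $k\in\{\pm1,\pm2\}$. The element $(z_s^k-1)^2$ is a linear combination, with constant coefficients, of the elements $z_s^{k'}(z_s-1)^2$ with $-4\le k'\le2$. Thus $\ell_s((z_s^k-1)^2)=O(t^{10}T)$ for all $s$. There is a coordinate vector $x$ such that, for all $s$,
\[
 x^T\Delta\tilde f_{si}=\lambda_s(z_s^k-1)\qquad\text{with }t^2\le\lambda_s\le1 .
\]
For this vector, $C_i(x)=O(t^{10}T)$. By \eqref{eq:R2}, $\ell_s((z_s^k-1)\psi)=O(t^{-2}\cdot t^{-2}\cdot t^5T)$. This is the first assertion, the case $k=0$ being trivial.

Finally, $C_i(x_i)=O(t^{10}T)$ and \eqref{eq:R2} give $\ell_s(\rho_{si}(g-1))=O(t^3T)$. The second assertion follows from \eqref{eq:rho2}, the first assertion, and the identity $(g-1)^2=(g-h)(g-1)+(h-1)(g-1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
Each entry of $f_{si}$ is a number in $(0,1]$ times a monomial $\pi$ of degree at most two in $u_{si},w_{si},g_{si}^{\pm1},z_s^{\pm1}$. We show that $\ell_s((\Delta\pi)^2)=O(tT)$ in every case. The cases are treated in the following order, each for all $(s,i)$.
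\begin{enumerate}
\item If $\pi$ involves only $u_{si}$ and $w_{si}$, use \eqref{eq:pi}. The case $\pi=1$ is trivial.
\item If $\pi=z_s^k$ with $|k|\le2$, or $\pi=g_{si}^{\pm1}$, use Lemma \ref{lem:cert}. Here $g_{si}^{-1}=g_{si'}$, where $i'$ is obtained from $i$ by changing the sign $\sigma$.
\item Let $\pi=g\xi$ with $g=g_{si}^{\pm1}$ and $\xi=z_s^{\pm1}$. Use Lemma \ref{lem:cert}, case 2, and the identity
\[
 (g\xi-1)^2=(\xi^2-1)(g^2-1)-2(\xi-1)(g-1)+(g-1)^2+(\xi-1)^2 .
\]
\item Let $\pi=g_{si}^{\pm2}$. By changing $\sigma$, we may assume that $\pi=g_{si}^2$ with $i=(j,\sigma)$. If $j\ge1$, then $\pi=g_{si'}h_{si'}$ for $i'=(j-1,\sigma)$, and case 2 or 3 applies. If $j=0$, then $\pi=z_{s-1}^{\pm2}$. This equals $1$ when $s=1$. Otherwise we use case 2 for $s-1$, together with $\ell_s=\theta^2\ell_{s-1}$.
\item Let $\pi=ag$ with $a\in\{u_{si},w_{si}\}$ and $g\in\Gamma_{si}$. Then $\Delta\pi=\Delta a\,g+a^*(g-1)$. Use \eqref{eq:const} and case 2.
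\end{enumerate}
Summing over all entries gives $T=O(tT)$. Hence $T=0$ when $t$ is small. By \eqref{eq:S}, the columns of $\ell(\Delta F)$ in the right groups then vanish. One entry of $F$ in these columns is $\theta^r\widehat{z^{-1}}$. Therefore $\ell(\widehat{z^{-1}})=(\widehat{z^{-1}})^*=t^{1-\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:suff}}

The system $\Sigma_t$ contains high powers of $t$. We now remove them without increasing the order by more than a constant factor. In the counts of indices, equations and terms below, the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:linear}
There is an absolute constant $c_0$ with the following property. For the data fixed in this section and any $n\ge c_0N$, there is an affine perturbation of order $n$ that satisfies all conclusions of Theorem \ref{thm:suff}.
\end{lemma}

\begin{proof}
Drop the equation $\ell(1)=1$ from $\Sigma_t$, so that the system becomes homogeneous. As scalar unknowns $y$ we take the values of $\ell$ on the basic monomials that occur. Any choice of these values extends to a linear functional on $\cR$. Let $y_0=\ell(1)$ and $y_1=\ell(\widehat{z^{-1}})$.

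Regard the matrices in \ref{S1} and \ref{S2} as unknown positive semidefinite blocks, of total order $O(N)$. Expand all products without collecting like terms. The system then consists of $O(N^2)$ linear equations with $O(N^2)$ terms in total. Each term is, up to sign, an entry of a block or a product $t^ky$. The exponents $k$ are nonnegative integers of the form
\[
 (30r+15)s\lambda+15s\lambda'+\lambda''\qquad\text{with } s\in[r]\text{ and bounded integers }\lambda,\lambda',\lambda'' .
\]
Since $r\le N$, there are $O(N)$ distinct exponents, each of size $O(N^2)$. Let $\bar k$ be the largest. Divide the occurrences of products $t^ky$ into \textit{batches}, each with a single exponent $k$ and at most $N$ members. Then $O(N)$ batches suffice.

The variable $X\in\S^n_+$ of $(D_t)$ contains the following principal submatrices on disjoint index sets:
\begin{itemize}
\item the blocks of \ref{S1} and \ref{S2};
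\item a block $J$, in which distinct off-diagonal entries represent the unknowns $y$ and further unknowns $\tau_2,\dots,\tau_{2\bar k+3}$;
\item a block $H$, indexed by $[N]$ and by two indices $\beta,\beta'$ for each batch;
\item a $2\times2$ block $V$, a $1\times1$ block $x_0$, and a block $B$ to be used below;
\item a nonempty slack block, which brings the order up to $n$.
\end{itemize}
Apart from the slack block, the total order is $O(N)$. Let $X'$ be obtained from $X$ by deleting the rows and columns of $x_0$ and $V_{22}$. The objective is $V_{22}$. We impose
\begin{gather*}
 x_0=1,\qquad \tr X'=tx_0,\qquad \tr B=0,\\
 \tau_2=t\tr X',\qquad \tau_{k+1}=t\tau_k\quad(2\le k\le2\bar k+2),\\
 y_0=\tau_3,\qquad V_{11}=y_1,\qquad V_{12}=\tau_2 .
\end{gather*}
For a batch with exponent $k$ and indices $\beta,\beta'$, we impose
\[
 H_{\beta\beta}=\tau_2,\qquad H_{\beta\beta'}=\tau_{k+2},\qquad H_{\beta'\beta'}=\tau_{2k+2}.
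\]
If the $j$th member of this batch is $t^ky$, we also impose $H_{\beta j}=y$. We then impose the equations of the homogeneous system, with each occurrence of $t^ky$ replaced by the corresponding entry $H_{\beta'j}$.

Finally, to every equation except the first three we add its own off-diagonal entry of $B$. This requires $B$ to have order $O(N)$. It has no effect on feasibility, because $\tr B=0$ forces $B=0$.

Every equation involves distinct entries of $X$, with coefficients $\pm1$ or $\pm t$. After the equations are multiplied by two, the data have the form required in Theorem \ref{thm:suff}, with entries in $\{0,\pm1,\pm2\}$.

\textit{The problem at $t=0$.}
The matrices of the first three equations are diagonal and linearly independent. Each of the other equations has its own off-diagonal entry of $B$. So (C2) holds. We have $A_0+\frac12A_1+\frac12A_2=I$, so \eqref{P} is strictly feasible. The feasible set of \eqref{D} consists of all $X\in\S^n_+$ with $X'=0$ and $x_0=1$. Thus the minimal face is $\{X\in\S^n_+:X'=0\}$, and it is reached in one step with $U=A_2$. Moreover, $v(0)=0$.

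\textit{The lower bound for small $t>0$.}
Let $X$ be feasible. Then $\tau_k=t^k$ for all $k$. For a batch with exponent $k$, the quadratic form of $H$ vanishes at $e_{\beta'}-t^ke_\beta$, where $e_\beta$ and $e_{\beta'}$ are coordinate vectors. Since $H\succeq0$, this vector lies in the kernel of $H$, and so $H_{\beta'j}=t^kH_{\beta j}$. Hence the unknowns $y$ and the blocks of \ref{S1} and \ref{S2} are $t^3$ times a solution of $\Sigma_t$. Proposition \ref{prop:rigid} gives $V_{11}=t^{4-\alpha}$. Since $V_{12}=t^2$, we get $V_{22}\ge t^\alpha$.

\textit{Attainment.}
Take $t^3$ times the intended solution, and put $\tau_k=t^k$, $V_{22}=t^\alpha$, $x_0=1$ and $B=0$. The prescribed off-diagonal entries of $J$ are $O(t^2)$ as $t\to0$. So $J$ has a positive semidefinite completion with trace $O(t^2)$.

Consider the submatrix of $H$ on $[N]$ and the unprimed indices. We give it diagonal entries $t^2$, the prescribed entries $H_{\beta j}=O(t^3)$, and zeros elsewhere. It is positive definite for small $t$. We extend it by letting row and column $\beta'$ be $t^k$ times row and column $\beta$, where $k$ is the exponent of the batch. The resulting $H$ is positive semidefinite and satisfies its equations.

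The blocks of $X'$ defined so far have total trace $O(t^2)$. So the slack block can be chosen to make $\tr X'=t$. Setting the entries outside the blocks to zero gives a feasible point with objective value $t^\alpha$. This proves (C3) and $v(t)=t^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Let $N=\lfloor n/c_0\rfloor$. We take $c\ge2c_0$ and $n$ large, so that $N\ge n/(2c_0)$ and every prime factor of $q$ is at most $2^N$.

Start from the prime factorization of $q$, and merge two factors as long as their product is at most $2^N$. When this process stops, there are $r$ factors, and any two of them have a product exceeding $2^N$. Hence
\[
 r\le1+\frac{2\log_2q}{N}\le1+4c_0\,n\exp(-c\sqrt{\log n}).
\]
Multiply each factor by a power of two to obtain $p_s\in(2^N,2^{N+1}]$. Then $q$ divides $p_1\cdots p_r$.

By Behrend's theorem \cite{Behrend}, there is an absolute constant $c_1$ such that $[N]$ contains a set of at least $N\exp(-c_1\sqrt{\log N})$ integers with no nontrivial three-term arithmetic progression. If $c>c_1$ and $n$ is large, this number is at least $r$. So $d_1,\dots,d_r$ exist, and Lemma \ref{lem:linear} completes the proof.
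\end{proof}

\section{Application to the Continuity Conditions of Sekiguchi and Waki}\label{sec:app}

In this section the data are only assumed to be continuous at $t=0$. We put
\[
 \varepsilon(t)=\sum_{k=0}^m\|A_k(t)-A_k\|+\|b(t)-b\| .
\]
Besides Condition \ref{cond}, the continuity theorem \cite[Theorem 3.1]{SW} makes two assumptions, which we restate as follows.

\begin{condition}\label{cond:SW}
For all small $t\ge0$:
\begin{enumerate}
\item the minimal face of $(D_t)$ is $\{W(t)YW(t)^T:Y\in\S^\rho_+\}$, where $\rho$ is fixed, $W(t)\in\R^{n\times\rho}$ has rank $\rho$, and $W(t)\to W(0)$ as $t\to0$;
\item the dimension of the span of the matrices $W(t)^TA_k(t)W(t)$, $k\in[m]$, does not depend on $t$.
\end{enumerate}
\end{condition}

The next proposition adds a rate to that theorem. It also shows that the exponents below $2^{-d}$ can only come from an increase of the optimal value outside Condition \ref{cond:SW}.

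\begin{proposition}\label{prop:SW}
Assume Condition \ref{cond}, and let $d$ be the degree of singularity of \eqref{D}. There is $C>0$ such that the following hold for all small $t>0$.
\begin{enumerate}
\item $v(t)\ge v(0)-C\varepsilon(t)^{2^{-d}}$.
\item If $A_1,\dots,A_m$ are not perturbed, and $A_0(t)$ and $b(t)$ are affine in $t$, then $v(t)\le v(0)+Ct$.
\item If Condition \ref{cond:SW} holds, then $|v(t)-v(0)|\le C\varepsilon(t)^{2^{-d}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\eta=\varepsilon(t)^{2^{-d}}$.

For part 1, we may assume that $v(t)\le v(0)$. Let $X_t$ be optimal for $(D_t)$, and let $y$ be strictly feasible for \eqref{P}. Then
\[
 \Big(A_0(t)-\sum_ky_kA_k(t)\Big)\bullet X_t=v(t)-b(t)^Ty
\]
is bounded above, so $X_t$ is bounded. It satisfies the equations of \eqref{D} up to $O(\varepsilon(t))$. By Theorem \ref{thm:sturm}, it lies within $O(\eta)$ of a feasible point of \eqref{D}. This proves part 1.

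For part 2, let $X_0$ be optimal for \eqref{D}, and let $X_\delta$ be feasible for $(D_\delta)$ with $\delta>0$ fixed. Then $(1-t/\delta)X_0+(t/\delta)X_\delta$ is feasible for $(D_t)$ when $t\le\delta$.

For part 3, it remains to bound $v(t)$ from above. The case $\rho=0$ is trivial. After a change of bases, we may assume that $W(0)^TW(t)=I$ for all small $t\ge0$. Define
\[
 \cA_t(Y)=\big(W(t)^TA_k(t)W(t)\bullet Y\big)_{k\in[m]} .
\]
These maps have constant rank and converge to $\cA_0$. So their Moore--Penrose inverses $\cA_t^\dagger$ are bounded \cite{Stewart}. Since $(D_t)$ is feasible, $b(t)$ lies in the range of $\cA_t$. Therefore, for every $Y$, the matrix
\[
 \Phi_t(Y)=Y+\cA_t^\dagger\big(b(t)-\cA_t(Y)\big)
\]
satisfies $\cA_t(\Phi_t(Y))=b(t)$.

Choose $Y^0\succ0$ with $\cA_0(Y^0)=b$. Then $Y_t=\Phi_t(Y^0)\to Y^0$, so $X_t=W(t)Y_tW(t)^T$ is bounded and feasible for $(D_t)$. By Theorem \ref{thm:sturm}, it lies within $O(\eta)$ of the minimal face of \eqref{D}. Hence
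\[
 (W(t)-W(0))\,Y_t=\big(I-W(0)W(0)^T\big)X_tW(0)=O(\eta).
\]
It follows that $W(t)-W(0)=O(\eta)$, and so $\cA_t-\cA_0=O(\eta)$.

Let $W(0)\bar YW(0)^T$ be optimal for \eqref{D}, and put $Y(\lambda)=(1-\lambda)\bar Y+\lambda Y^0$. Uniformly in $\lambda\in[0,1]$, we have $\Phi_t(Y(\lambda))=Y(\lambda)+O(\eta)$. This matrix is positive semidefinite if $\lambda$ is a large enough constant times $\eta$. It gives a feasible point of $(D_t)$ with objective value $v(0)+O(\eta)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied the H\"older exponents of the optimal value of a singular SDP when its coefficient matrices are perturbed. The degree of singularity controls every decrease of the optimal value, and every change under the conditions of \cite{SW}. It does not control an increase in general. Even with degree of singularity one and an affine perturbation, the exponent can be $2^{-n^{2-o(1)}}$. The possible exponents in $(0,1)$ are governed by two quantities, the size of the denominator and its largest prime factor.

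The bounds on $\log P^+(q)$ agree up to a constant factor. The bounds on $\log q$ still differ by a factor $\exp(O(\sqrt{\log n}))$, which enters only through Behrend's theorem. We do not know whether $\log(1/\alpha_n)$ is of order exactly $n^2$. It would also be interesting to find the exponents that occur under the structured perturbations of the $H_\infty$ control problems in \cite{SW}.

\end{document}
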